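# Exact Rates of Gaussian Kernel Methods Under Normal Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual illustration of covariate shift is a normal source and a wider normal target, fitted with a Gaussian kernel. Existing theory suggests that truncated importance weighting then attains a nearly parametric rate and that the unweighted estimator does not. The hypotheses of that theory fail in this example, and we show that both suggestions fail too. For a normal source in any dimension and any target with light tails, we give an explicit formula for the minimax risk, up to logarithmic factors. The unweighted estimator attains it for a family of losses that includes the squared, check, Huber and logistic losses. For normal targets we also find the exact exponent of the importance weighted estimator. Whenever the target is wider than the source in some direction, the minimax rate is polynomially slower than $1/n$, and weighting loses a further power of $n$, even with oracle regularization.

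## 1 Introduction

Under covariate shift, a predictor is trained on one input distribution and evaluated on another, while the law of the response given the input stays fixed. The classical remedy is to weight each training loss by the ratio of the target density to the source density (Shimodaira, 2000). A simple unbounded ratio comes from two normal laws with a slightly wider target. Ma et al. (2023) use this pair to motivate truncated weights in kernel ridge regression. Feng et al. (2023), who extend the theory to general convex losses, use such a pair both in their opening figure and, with a Gaussian kernel, in their main simulation.

For a ratio with finite second moment and exponentially decaying eigenvalues, Feng et al. bound the squared target error by $n^{-1}$ with truncated weights and by $n^{-1/3}$ without weights, up to logarithms. They interpret their simulation through these bounds. However, the bounds assume compact support and uniformly bounded eigenfunctions, and normal inputs satisfy neither condition. This paper asks what the true rates are for this design, and which of the two estimators is faster.

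**Our contributions.** We answer both questions in every dimension and for a general loss.

First, we determine the minimax risk for a normal source and an arbitrary light-tailed target, which need not have a density. The unweighted estimator attains it with a regularization parameter that does not depend on the target. For a one-dimensional normal pair with standard deviations $\sigma_T>\sigma_S$ and kernel bandwidth $h$, the rate is $n^{-\theta_*+o(1)}$, where

$$
\theta_*=1-\frac1\omega\operatorname{artanh}\Big\{\Big(1-\frac{\sigma_S^2}{\sigma_T^2}\Big)\tanh\omega\Big\},\qquad \sinh\omega=\frac{h}{2\sigma_S}.
$$

Second, we find the exact exponent $\theta_\phi$ of the weighted estimator. The lower bound covers nonsmooth losses, for which the estimator has no closed form, and it covers data-driven regularization.

Third, we prove that $\theta_\phi<\theta_*<1$ as soon as the target variance exceeds the source variance in one direction. The two covariance matrices need not commute.

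**Related work.** Two lines of research are closest to this paper.

**Covariate shift adaptation.** Ma et al. (2023) and Feng et al. (2023) obtain rates over classes of shifts. Gogolashvili et al. (2023), Fan et al. (2025) and Liu et al. (2026) give upper bounds for weighted least squares methods under moment conditions on the ratio, without bounded eigenfunctions. For a fixed pair and the squared loss, Wang (2023) bounds the unweighted risk through the two covariance operators, and Pathak et al. (2024) characterize the minimax risk by a variational problem. To our knowledge, these quantities have not been evaluated for the present design. Zamolodtchikov (2026) treats Hölder classes. Oh (2026) studies finite-index maps under Gaussian shift and obtains exponents capped by the inverse variance ratio, which is the limit of $\theta_*$ as $h\to0$. In regular well-specified parametric models, unweighted likelihood is efficient (Shimodaira, 2000; Ge et al., 2024), and weighting costs a constant factor when the weighted score has finite variance. Here it changes the exponent.

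**Extrapolation of analytic functions.** Batenkov et al. (2019) recover an entire function of one variable from samples multiplied by a rapidly decaying window and perturbed by deterministic noise. Their error exponent falls from one to zero with distance, as does our pointwise profile (4). Our proofs use the Hermite eigensystem of Zhu et al. (1998), Mehler's formula, and an elementary one-sided form of the Plancherel–Rotach asymptotics. The localization argument in Lemma 2 is adapted from Ma et al. (2023) and Feng et al. (2023).

**Notation.** Positive constants $c,C$ may change between lines. They may depend on the kernel, the input laws and the constants in the assumptions, but not on $n$, which is taken large. We write $a_n\approx b_n$ if $(\log n)^{-C}\le a_n/b_n\le(\log n)^C$. The symbols $\preceq$ and $\prec$ denote the Loewner order. Functions of symmetric matrices are defined spectrally.

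## 2 Problem formulation

### 2.1 Learning with a general convex loss

Let $K(x,x')=\exp\{-|x-x'|^2/(2h^2)\}$ on $\mathbb R^p$, with $h>0$ fixed, and let $\mathcal H_K$ be its reproducing kernel Hilbert space. Note that $\|g\|_\infty\le\|g\|_K$. The loss $L(y,\cdot)$ is convex. We assume that the conditional risk given $x$ is minimized at $f^*(x)$, where $f^*\in\mathcal H_K$ and $\|f^*\|_K\le1$. The score $\xi(v)$ is the right derivative of $L(y,\cdot)$ at $f^*(x)+v$. It is nondecreasing in $v$.

### 2.2 Source and target distributions

We observe $n$ independent pairs $(x_i,y_i)$ whose inputs have law $P_S=N(m_S,A_S^{-1})$, with density $\rho_S$. The target input law is $P_T$, and the corresponding $L^2$ norms are $\|\cdot\|_S$ and $\|\cdot\|_T$.

If $P_T=N(m_T,A_T^{-1})$, with density $\rho_T$, the importance ratio is $\phi=\rho_T/\rho_S$. Its second moment $\beta^2=E_S\phi^2$ is finite exactly when $A_S\prec2A_T$. The target is wider than the source in some direction exactly when $A_S\not\preceq A_T$.

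### 2.3 Unweighted and weighted estimators

For a weight function $w\ge0$ and $\lambda>0$, consider

$$
\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n w(x_i)L(y_i,f(x_i))+\lambda\|f\|_K^2. \tag{1}
$$

The choice $w=1$ gives the unweighted estimator $\widehat f_\lambda$. The choice $w=\phi$ gives the importance ratio weighted estimator. If $\beta^2<\infty$, the choice $w=\min\{\phi,\sqrt{n\beta^2}\}$ gives the truncated (TIRW) estimator of Feng et al. (2023). Our results hold for both weighted estimators, and $\widehat f^\phi_\lambda$ denotes either one.

## 3 Main results

The first assumption below is used throughout. The second is needed only for the minimax lower bound.

**Assumption 1.** There are constants $c_0,C_0,v_0>0$ such that, for every $x$:

1. $E[\xi(0)\mid x]=0$ and $E[\xi(0)^2\mid x]\ge c_0$.
2. For $v'<v$, the quantity $E[\xi(v)-\xi(v')\mid x]$ is at most $C_0(v-v')$. It is at least $c_0(v-v')$ if $v,v'\in[-v_0,v_0]$.
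3. $E[\exp(|\xi(\pm3)|/C_0)\mid x]\le2$.

**Assumption 2.** For each $f$ with $\|f\|_K\le1$, the model specifies a conditional law $P_f(\cdot\mid x)$ satisfying Assumption 1 with $f^*=f$ and with common constants. Moreover, $\mathrm{KL}\{P_f(\cdot\mid x)\,\|\,P_0(\cdot\mid x)\}\le C_0f(x)^2$.

Assumption 1 holds in the following cases, with all bounds uniform in $x$:

- **Squared loss:** the noise is sub-exponential, with variance bounded below.
- **Check loss:** the noise density is bounded above, and bounded below near zero.
- **Huber loss:** the noise is symmetric, with density bounded below near zero.
- **Logistic loss:** no further condition is needed.

Assumption 2 holds for the logistic model, and for the other three losses with suitably centered Gaussian noise. The hinge loss is excluded because no $\{\pm1\}$-valued function belongs to $\mathcal H_K$.

All rates are expressed through the following functions of $a>0$ and $s\in[0,1]$:

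$$
\omega(a)=\operatorname{arsinh}\frac{h\sqrt a}{2},\qquad
Q_s(a)=a\Big(1-\frac{\tanh s\omega}{\tanh\omega}\Big),\qquad
D_s(a)=-\partial_sQ_s(a)=\frac{a\,\omega\coth\omega}{\cosh^2s\omega}, \tag{2}
$$

where $\omega=\omega(a)$. The map $s\mapsto Q_s(a)$ is strictly convex and decreases from $a$ to $0$. Hence, for every $A\succ0$,

$$
A-sD_0(A)\preceq Q_s(A)\preceq(1-s)A,\qquad D_1(A)\prec A\prec D_0(A). \tag{3}
$$

### 3.1 Convergence rate for the unweighted estimator

Define the risk profile

$$
\Psi_n(x)=\min_{0\le s\le1}\ n^{s-1}\exp\Big\{\tfrac12(x-m_S)^\top Q_s(A_S)(x-m_S)\Big\}, \tag{4}
$$

which takes values in $[1/n,1]$. Let $\mathfrak R_n=\inf_{\widetilde f}\sup_{\|f\|_K\le1}E_f\|\widetilde f-f\|_T^2$ be the minimax risk. The estimators in the infimum may use both input laws.

**Theorem 1.** *Under Assumption 1, let $\lambda=(\log n)^{p+3}/n$. For every target law,*

$$
E\|\widehat f_\lambda-f^*\|_T^2\le C(\log n)^{3p/2+3}\int\Psi_n\,dP_T .
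$$

*If Assumption 2 holds and $E_T\exp(|x|^\eta)<\infty$ for some $\eta>0$, then*

$$
\mathfrak R_n\approx\int\Psi_n\,dP_T .
$$

To interpret the profile, take $m_S=0$. Inside the ellipsoid $x^\top D_0(A_S)x\le2\log n$, it is proportional to $1/\{n\rho_S(x)\}$, the inverse of the local sample size. Outside the ellipsoid $x^\top D_1(A_S)x\le2\log n$, it equals one. The sample fills approximately the ellipsoid $x^\top A_Sx\le2\log n$, which lies strictly between these two by (3). Thus the estimator stays accurate for a distance of order $\sqrt{\log n}$ beyond the data.

For a normal target the integral can be evaluated. Put

$$
s_*=\min\{s\in[0,1]:Q_s(A_S)\preceq A_T\},\qquad \theta_*=1-s_*, \tag{5}
$$

$$
\zeta=\max\big\{(m_T-m_S)^\top A_Tu:\ Q_{s_*}(A_S)u=A_Tu,\ \ u^\top D_{s_*}(A_S)u\le2\big\}.
$$

**Corollary 1.** *Under Assumptions 1–2, if $P_T=N(m_T,A_T^{-1})$, then*

$$
\mathfrak R_n\approx n^{-\theta_*}\exp\big(\zeta\sqrt{\log n}\big),
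$$

*and the unweighted estimator of Theorem 1 attains this rate.*

The covariances and the bandwidth determine the exponent, while the means affect only the second factor. In particular, no estimator achieves $1/n$ up to logarithms when $A_S\not\preceq A_T$, however close $\beta^2$ is to one. The same is true of a pure mean shift, for which $\theta_*=1$ and $\zeta>0$.

### 3.2 Convergence rate for the weighted estimators

From now on $P_T=N(m_T,A_T^{-1})$. Define

$$
\theta_\phi=\max\Big\{\frac{t}{1+s}:\ s,t\in[0,1],\ \ tA_S+Q_s(A_T)\preceq2A_T\Big\}. \tag{6}
$$

Let $(\mu_k,\psi_k)$ be the eigenpairs of $K$ in $L^2(P_T)$. Every $f$ in the unit ball satisfies $\sum_{\mu_k\le\epsilon}\langle f,\psi_k\rangle_T^2\le\epsilon$. The lower bound concerns functions with no additional smoothness, in the sense that

$$
\sum_{k:\,\mu_k\le\epsilon}\langle f^*,\psi_k\rangle_T^2=\epsilon^{1+o(1)}\qquad\text{as }\epsilon\to0. \tag{7}
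$$

An example is $f^*=\sum_{j\ge1}\sqrt{\mu_j}\,\psi_j/(2j)$, with the eigenvalues listed in decreasing order.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $0<b<\theta_\phi$ and $\lambda=n^{-b}$, then $\|\widehat f^\phi_\lambda-f^*\|_T^2\le Cn^{-b}$ with probability tending to one.*

*(b) If $A_S\not\preceq A_T$ and $f^*$ satisfies (7), then for all fixed $a,\delta>0$, with probability tending to one,*

$$
\inf_{\lambda\ge n^{-a}}\|\widehat f^\phi_\lambda-f^*\|_T^2\ge n^{-\theta_\phi-\delta}.
$$

The infimum is inside the probability. Part (b) therefore applies to any rule that selects $\lambda$ from this range, including importance weighted cross validation. The next theorem compares the two exponents.

**Theorem 3.** *If $A_S\preceq A_T$, then $\theta_\phi=\theta_*=1$. Otherwise, $0<\theta_\phi<\theta_*<1$.*

In the second case, for each fixed $f^*$ satisfying (7), the weighted error exceeds the unweighted error by a positive power of $n$ with probability tending to one. Table 1 collects the cases. Its middle row uses that $(s,1)$ is feasible in (6) for some $s<1$ when $A_S\prec2A_T$.

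**Table 1.** Exponents for normal inputs with covariances $\Sigma_S=A_S^{-1}$ and $\Sigma_T=A_T^{-1}$.

| Covariances | Second moment $\beta^2$ | Exponents |
|---|---|---|
| $\Sigma_T\preceq\Sigma_S$ | finite | $\theta_\phi=\theta_*=1$ |
| $\Sigma_T\not\preceq\Sigma_S$ and $\Sigma_T\prec2\Sigma_S$ | finite | $1/2<\theta_\phi<\theta_*<1$ |
| $\Sigma_T\not\prec2\Sigma_S$ | infinite | $0<\theta_\phi<\theta_*<1$ |

## 4 Numerical illustration

For $p=1$ and $\sigma_T>\sigma_S$, formula (5) reduces to the expression in Section 1, and (6) becomes

$$
\theta_\phi=\max_{0\le s\le1}\frac1{1+s}\min\Big\{1,\ \frac{\sigma_S^2}{\sigma_T^2}\Big(1+\frac{\tanh s\omega_T}{\tanh\omega_T}\Big)\Big\},\qquad \sinh\omega_T=\frac h{2\sigma_T}.
$$

Table 2 evaluates these formulas at the variances used in the moment bounded simulation of Feng et al. (2023).

**Table 2.** Exponents for $\sigma_S^2=0.3$ and $\sigma_T^2=0.5$.

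| Bandwidth | $h\to0$ | $h=0.5$ | $h=1$ | $h=2$ |
|---|---|---|---|---|
| Unweighted and minimax, $\theta_*$ | 0.600 | 0.621 | 0.662 | 0.731 |
| Weighted, $\theta_\phi$ | 0.600 | 0.606 | 0.620 | 0.654 |

The bounded eigenfunction theory would suggest $1/3$ for the first row and $1$ for the second. Our values do not contradict its theorems, whose hypotheses fail here. Nor do they contradict the published plots, which concern moderate sample sizes and the regression function $\sin(\pi x)\notin\mathcal H_K$. They show that the advantage of weighting in those plots is not explained by a faster rate in the well-specified model.

## 5 Conclusion

For a Gaussian kernel and a normal source, the cost of covariate shift is the target average of an explicit profile, and the unweighted estimator is minimax up to logarithms for a general loss. When a normal target is wider than the source in some direction, importance weighting strictly worsens the exponent, with or without the recommended truncation.

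Several questions remain open. We have not determined the logarithmic factors in Theorem 1. Theorem 2 is stated in probability, and it does not cover truncation levels of smaller order than $\sqrt n$ or flattened weights $\phi^\eta$ with $0<\eta<1$. Non-normal sources would need a substitute for Mehler's formula.

## A Technical proofs

Section A.1 contains two lemmas used for both estimators. Sections A.2–A.4 prove the theorems, and Section A.5 proves the corollary. Throughout, $\ell=\log n$, $P$ denotes expectation over one source pair, and $P_n$ denotes the sample average.

### A.1 Spectral estimates and localization

Fix a normal law $N(m,A^{-1})$, write $\|\cdot\|$ for its $L^2$ norm, and put $\bar x=x-m$. For $p=1$ and $A=a$, let $\omega=\omega(a)$ and $z=\bar x\sqrt{a\coth\omega}$. The eigenvalues and orthonormal eigenfunctions of $K$ are

$$
\mu_k=(1-e^{-2\omega})e^{-2k\omega},\qquad
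\psi_k(x)=(\coth\omega)^{1/4}e^{(a\bar x^2-z^2)/4}\frac{H_k(z)}{\sqrt{k!}},\qquad k\ge0,
$$

where $H_0=1$, $H_1=z$ and $H_{k+1}=zH_k-kH_{k-1}$ (Zhu et al., 1998; Rasmussen and Williams, 2006, Section 4.3.1). For $p>1$, take products along the principal axes of $A$. The functions $\sqrt{\mu_k}\psi_k$ form an orthonormal basis of $\mathcal H_K$.

Set $\Gamma_\epsilon=\sum_k\min(\mu_k,\epsilon)\psi_k^2$ and $M_s=\sum_k\mu_k^s\psi_k^2$. By Cauchy–Schwarz and the inequality $\min(\mu,\epsilon)\le\mu^s\epsilon^{1-s}$,

$$
g(x)^2\le\big(\|g\|_K^2+\|g\|^2/\epsilon\big)\Gamma_\epsilon(x),\qquad \Gamma_\epsilon\le\epsilon^{1-s}M_s. \tag{8}
$$

The next lemma bounds $M_s(x)$ and shows that a single term nearly attains the bound. That term drives both lower bounds.

**Lemma 1.** *The following hold with constants independent of $s$, $x$ and $\epsilon$.*

*(a) For $0<s\le1$, $M_s(x)\le Cs^{-p/2}\exp\{\bar x^\top Q_s(A)\bar x/2\}$.*

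*(b) For $0\le s\le1$, there is an index $k=k(s,x)$ such that*

$$
\Big|\log\frac1{\mu_k}-\tfrac12\bar x^\top D_s(A)\bar x\Big|\le C,\qquad
\mu_k^s\psi_k(x)^2\ge\frac{c\,\exp\{\bar x^\top Q_s(A)\bar x/2\}}{(1+|\bar x|)^p}.
$$

*(c) For $\epsilon\le1/2$, $\sum_k\min(\mu_k,\epsilon)\le C\epsilon\log^p(1/\epsilon)$. In particular, at most $C\log^p(1/\epsilon)$ eigenvalues are at least $\epsilon$.*

**Proof of Lemma 1.** Parts (a) and (b) factor over the axes, so let $p=1$. Put $q=e^{-2s\omega}$ and $\kappa=z^2q/(1+q)^2$. Direct calculation gives

$$
\frac{a\bar x^2-z^2}2+\frac{z^2q}{1+q}=\frac{Q_s(a)\bar x^2}2,\qquad 2\omega\kappa=\frac{D_s(a)\bar x^2}2 .
$$

Part (a) now follows from Mehler's formula,

$$
\sum_k\frac{q^kH_k(z)^2}{k!}=(1-q^2)^{-1/2}e^{z^2q/(1+q)}\qquad(0<q<1).
$$

For (b), take $k=\lfloor\kappa\rfloor$. It suffices to prove

$$
\frac{q^kH_k(z)^2}{k!}\ge\frac{e^{z^2q/(1+q)}}{8e\sqrt{k+1}}. \tag{9}
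$$

If $k=0$, the exponent equals $\kappa(1+q)<2$, so (9) holds. Let $k\ge1$ and, by parity, $z>0$. The function $\varrho(v)=(z+\sqrt{z^2-4v})/2$ decreases on $[0,z^2/4]$ and satisfies $\varrho=z-v/\varrho$. Since $k\le z^2/4$, the recurrence gives $H_{j+1}(z)/H_j(z)\ge\varrho(j)$ for $j<k$ by induction. Therefore

$$
\log H_k(z)\ge\int_0^k\log\varrho(v)\,dv=k\log\varrho(k)+\tfrac12\{z-\varrho(k)\}^2 .
$$

Choose $q'\in(0,q]$ with $k=z^2q'/(1+q')^2$. Then $\varrho(k)^2=k/q'$ and $k+\{z-\varrho(k)\}^2=z^2q'/(1+q')$. Using $k!\le e\sqrt k(k/e)^k$, we obtain

$$
\frac{H_k(z)^2}{k!}\ge\frac{e^{J(q')}}{e\sqrt k},\qquad J(r)=\frac{z^2r}{1+r}-k\log r .
$$

On $[q',q]$ we have $rJ'(r)\le\kappa-k\le1$. Also $q/q'\le4\kappa/k\le8$. Hence $J(q)\le J(q')+\log8$, which proves (9).

For (c), sum the geometric series to get $\sum_k\min(\mu_k,\epsilon)\le C\epsilon^{1-s}s^{-p}$, and take $s=1/\{2\log(1/\epsilon)\}$. ∎

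Now fix a bounded weight $w\ge0$, and let $f^*+\widehat g$ solve (1). Put $\Delta_g=L(y,f^*(x)+g(x))-L(y,f^*(x))$. Integrating the lower bound in Assumption 1 and using the monotonicity of $\xi$ gives a constant $c_1>0$ with $E[\Delta_g\mid x]\ge c_1g(x)^2$ whenever $|g(x)|\le3$. Define

$$
\Theta=\{g:\|g\|_K\le3,\ \|g\|^2\le(1+4/c_1)\lambda\},\qquad Z=\sup_{g\in\Theta}|(P_n-P)w\Delta_g| .
$$

**Lemma 2.** *Under Assumption 1:*

*(a) $\|\widehat g\|_K\le2+\lambda^{-1}P_n|w\xi(0)|$.*

*(b) $EZ\le C\{P(w^2\Gamma_\lambda)/n\}^{1/2}$.*

*(c) If $P(wg^2)\ge\|g\|^2-\lambda$ for all $g\in\Theta$, then $Z<3\lambda$ implies $\widehat g\in\Theta$.*

**Proof of Lemma 2.** The convex function $F(g)=P_nw\Delta_g+\lambda(\|f^*+g\|_K^2-\|f^*\|_K^2)$ satisfies $F(\widehat g)\le F(0)=0$. Its penalty term is at least $\lambda(\|g\|_K^2-2\|g\|_K)$. Convexity of the loss gives $\Delta_g\ge-|\xi(0)|\,\|g\|_K$, and (a) follows.

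On $\Theta$, the variable $\Delta_g$ is Lipschitz in $g(x)$ with constant $\Lambda=|\xi(3)|+|\xi(-3)|$. Symmetrize with Rademacher signs $\varepsilon_i$ and apply the contraction inequality given the data (Ledoux and Talagrand, 1991, Theorem 4.12). Cauchy–Schwarz in the basis $\psi_k$ then gives

$$
EZ\le\frac4nE\sup_{g\in\Theta}\Big|\sum_i\varepsilon_iw(x_i)\Lambda_ig(x_i)\Big|
\le\frac Cn\Big\{\sum_k\min(\mu_k,\lambda)\,E\Big(\sum_i\varepsilon_iw(x_i)\Lambda_i\psi_k(x_i)\Big)^2\Big\}^{1/2}.
$$

Since $E[\Lambda^2\mid x]\le C$, this proves (b).

If $\widehat g\notin\Theta$, some $g\in\Theta$ on the segment from $0$ to $\widehat g$ meets one of the two constraints with equality. Convexity gives $F(g)\le0$. For either constraint, however,

$$
F(g)\ge c_1(\|g\|^2-\lambda)_++\lambda(\|g\|_K^2-2\|g\|_K)-Z\ge3\lambda-Z .
$$

This proves (c). ∎

### A.2 Proof of Theorem 1

In this section the eigenpairs are those of the source.

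**Upper bound.** Take $w=1$ and $\lambda=\ell^{p+3}/n$. Lemmas 1(c) and 2(b) give $EZ\le C\lambda\ell^{-3/2}$.

Write $\|\cdot\|_{\exp}$ for the sub-exponential Orlicz norm. For independent centered vectors $X_i$ in a Banach space, Theorem 6.21 of Ledoux and Talagrand (1991) states that

$$
\Big\|\,\big\|\textstyle\sum_iX_i\big\|\,\Big\|_{\exp}\le C\Big(E\big\|\textstyle\sum_iX_i\big\|+\big\|\max_i\|X_i\|\big\|_{\exp}\Big).
$$

On $\Theta$ we have $|\Delta_g|\le3\Lambda$, and $\|\max_i\Lambda_i\|_{\exp}\le C\ell$. Thus $\|Z\|_{\exp}\le C(EZ+\ell/n)\le C\lambda\ell^{-3/2}$. By Lemma 2(c), $\widehat g\in\Theta$ except on an event of probability at most $2e^{-c\ell^{3/2}}$.

When $\widehat g\in\Theta$, (8) and Lemma 1(a) show that, for every $x$,

$$
\widehat g(x)^2\le C\Gamma_\lambda(x)\le Cn\lambda\,\Gamma_{1/n}(x)\le Cn\lambda\,\ell^{p/2}\Psi_n(x).
$$

In the last step we replace the minimizer $s$ in (4) by $\max(s,1/\ell)$, which costs at most a factor $e$.

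Finally, Lemma 2(a) gives $E\|\widehat g\|_\infty^4\le Cn^4$. By Cauchy–Schwarz, the exceptional event contributes $o(1/n)$ to the risk. Since $\Psi_n\ge1/n$, the upper bound follows.

**Lower bound.** The ball $B=\{|x|\le(2\ell)^{1/\eta}\}$ satisfies $P_T(B^c)\le Cn^{-2}$. It therefore carries at least half of $\int\Psi_n\,dP_T$.

For $x\in B$, let $s$ minimize (4), and put $d=\bar x^\top D_s(A_S)\bar x/2$. Optimality gives $d=\ell$ if $0<s<1$, $d\le\ell$ if $s=0$, and $d\ge\ell$ if $s=1$. In each case $\max(d,\ell)=sd+(1-s)\ell$. For $k=k(s,x)$, Lemma 1(b) yields

$$
\min(\mu_k,1/n)\psi_k(x)^2\ge c\,n^{s-1}\mu_k^s\psi_k(x)^2\ge\ell^{-C}\Psi_n(x).
$$

By Lemma 1(b) and (c), at most $\ell^C$ indices occur as $x$ ranges over $B$. For one of them, $g=\min(\mu_k,1/n)^{1/2}\psi_k$ satisfies

$$
\|g\|_K\le1,\qquad \|g\|_S^2\le1/n,\qquad \|g\|_T^2\ge\ell^{-C}\int\Psi_n\,dP_T .
$$

By Assumption 2, the laws of the sample under $g$ and under $0$ have Kullback–Leibler divergence at most $C_0$. Every test between them has maximal error probability at least $e^{-C_0}/4$ (Tsybakov, 2009, Theorem 2.2). Hence $\mathfrak R_n\ge e^{-C_0}\|g\|_T^2/16$. ∎

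### A.3 Proof of Theorem 2

In this section the eigenpairs are those of the target, and $Q_s=Q_s(A_T)$, $D_s=D_s(A_T)$. Let

$$
\mathcal E=\{x:(x-m_S)^\top A_S(x-m_S)\le2\ell+2\sqrt\ell\},\qquad w=\phi\,\mathbf 1_{\mathcal E}.
$$

The chi-square tail gives $nP_S(\mathcal E^c)\to0$. If $\beta^2<\infty$, then also

$$
nP_S(\phi^2>n\beta^2)\le\beta^{-2}E_S[\phi^2\mathbf 1\{\phi^2>n\beta^2\}]\to0 .
$$

With probability tending to one, either weighted estimator thus coincides, for all $\lambda$, with the solution of (1) for this $w$. We study that solution.

Let $(s,t)$ be feasible in (6), with $s,t>0$, and put $\theta=t/(1+s)$. We claim that

$$
P(w^2M_s)\le n^{1-t+o(1)},\qquad E_T[M_s\mathbf 1_{\mathcal E^c}]\le n^{-s\theta+o(1)}. \tag{10}
$$

On $\mathcal E$ we have $|x|=O(\sqrt\ell)$, so recentering a quadratic form changes it by $o(\ell)$. Lemma 1(a) and feasibility give, on $\mathcal E$,

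$$
\phi^2M_s\rho_S\le n^{o(1)}e^{x^\top(A_S-2A_T+Q_s)x/2}\le n^{o(1)}e^{(1-t)x^\top A_Sx/2}\le n^{1-t+o(1)} .
$$

The volume of $\mathcal E$ is $n^{o(1)}$, so the first bound follows.

For the second bound, (3) gives $A_T-Q_s\succeq sA_T$. Hence $tA_S\preceq(1+1/s)(A_T-Q_s)$, that is, $A_T-Q_s\succeq s\theta A_S$. It follows that $M_s\rho_T\le C\exp\{-s\theta(x-m_T)^\top A_S(x-m_T)/2\}$. Integrating over $\mathcal E^c$ proves (10).

**Proof of Theorem 2(a).** Increasing $s$ preserves feasibility, so we can choose such a pair with $\theta>b$. By (8) and (10), every $g\in\Theta$ satisfies

$$
\|g\|_T^2-P(wg^2)=E_T[g^2\mathbf 1_{\mathcal E^c}]\le\lambda^{1-s}n^{-s\theta+o(1)}=o(\lambda).
$$

Lemma 2(b) gives $(EZ)^2\le\lambda^{1-s}n^{-t+o(1)}=o(\lambda^2)$. Markov's inequality and Lemma 2(c) complete the proof. ∎

For part (b), we first find an eigenfunction along which the weighted score is large. We then show that an accurate estimator could not cancel that score. From here on $(s,t)$ attains the maximum in (6), so $\theta=\theta_\phi$. Since $A_S\not\preceq A_T$, the pair $(0,1)$ is infeasible, and $0<\theta<1$.

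**Lemma 3.** *We have $0<s<1$, and there is a vector $u$ with*

$$
u^\top D_su=2\theta,\qquad u^\top A_Su\le2,\qquad u^\top(A_S-2A_T+Q_s)u=2(1-t).
$$

**Proof of Lemma 3.** Put $W=2A_T-Q_s-tA_S\succeq0$, $N=\ker W$ and $H=D_s-\theta A_S$. If a symmetric matrix $H'$ is positive definite on $N$, then $W+\epsilon H'+O(\epsilon^2)\succ0$ for small $\epsilon>0$. This includes the case $N=\{0\}$. Maximality therefore has two consequences.

(i) If $s,t<1$, then $H$ is not positive definite on $N$. Otherwise $(s+\epsilon,t+\theta'\epsilon)$ would be feasible for some $\theta'>\theta$, and it has a larger ratio.

(ii) If $s>0$, then $H$ is not negative definite on $N$. Otherwise $(s-\epsilon,t-\theta'\epsilon)$ would be feasible for some $0<\theta'<\theta$, again with a larger ratio.

If $s\in\{0,1\}$, the quadratic forms of $H$ and $D_s-A_T$ agree on $N$. By (3), this contradicts (i) when $s=0$ and (ii) when $s=1$. Hence $0<s<1$.

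By (ii), some nonzero $u\in N$ has $u^\top Hu\ge0$. If $t<1$, then (i) and (ii) together allow us to take $u^\top Hu=0$. Scale $u$ so that $u^\top D_su=2\theta$. Then $u^\top A_Su\le2$, with equality if $t<1$. The last identity follows from $Wu=0$. ∎

**Lemma 4.** *Let $S_k=P_n[w\,\xi(0)\psi_k]$. There is a deterministic index $k=k_n$ with $\mu_k=n^{-\theta+o(1)}$ such that $|S_k|\ge n^{-\theta/2-o(1)}$ with probability tending to one.*

**Proof of Lemma 4.** Consider the unit ball centered at $m_T+(1-\ell^{-1/4})\sqrt\ell\,u$. Since $u^\top A_Su\le2$, this ball lies in $\mathcal E$, and $n\rho_S\ge\exp(\ell^{3/4})$ on it.

For $x$ in the ball, Lemma 1(b) gives $\mu_{k(s,x)}=n^{-\theta+o(1)}$. By Lemma 1(c), the index $k(s,x)$ equals a single $k$ on a subset $B$ of volume at least $c\ell^{-p}$. Uniformly on $B$,

$$
\rho_S=n^{-u^\top A_Su/2+o(1)},\qquad \phi=n^{u^\top(A_S-A_T)u/2+o(1)},\qquad \psi_k^2\ge n^{s\theta+u^\top Q_su/2-o(1)} .
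$$

Put $v_n=\inf_B\phi|\psi_k|$ and $\nu_n=nP_S(B)$. Then $\nu_n/\ell^2\to\infty$, and Lemma 3 gives

$$
v_n^2\nu_n\ge n^{1+s\theta+(1-t)-o(1)}=n^{2-\theta-o(1)}. \tag{11}
$$

Write $\mathcal Q(X;d)=\sup_b\Pr(b\le X\le b+d)$. The Kolmogorov–Rogozin inequality (Esseen, 1966) states that, for independent $X_i$ and $0<d\le R$,

$$
\mathcal Q\Big(\sum_iX_i;R\Big)\le\frac{CR}{d}\Big\{\sum_i\big(1-\mathcal Q(X_i;d)\big)\Big\}^{-1/2}.
$$

Given $x$, the variable $\xi(0)-b$ has second moment at least $c_0+b^2$ and fourth moment at most $C(1+b^4)$. The Paley–Zygmund inequality gives a constant $c_2>0$ with $\mathcal Q(\xi(0);c_2)\le1-c_2$, conditionally on any $x$.

With probability tending to one, at least $\nu_n/2$ inputs fall in $B$. Condition on such inputs, and apply the inequality to $nS_k$ with $d=c_2v_n$ and $R=d\sqrt{\nu_n}/\ell$. The conditional probability that $|nS_k|\le R/2$ is at most $C/\ell$. The claim follows from (11). ∎

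**Proof of Theorem 2(b).** Let $k$ be the index from Lemma 4. We need a second index $j$, obtained by applying (7) with $\epsilon=n^{-\theta-\delta/2}$. Eigenvalues below $\epsilon^2$ contribute at most $\epsilon^2$ to that sum, and only $O(\ell^p)$ other terms occur. Since $\langle f^*,\psi_j\rangle_T^2\le\mu_j$, some $j$ satisfies

$$
\mu_j=n^{-\theta-\delta/2+o(1)},\qquad \langle f^*,\psi_j\rangle_T^2=n^{-\theta-\delta/2+o(1)} .
$$

Put $r=n^{-(\theta+\delta)/2}$ and $R=3n^{a+1}$, and define the deterministic positive function $G=(3R^2\Gamma_{r^2/R^2})^{1/2}$. Lemma 1(c) gives $\|G\|_T\le Cr\ell^{p/2}$. For $l\in\{j,k\}$, let

$$
U_l=P_n\big[w\,\{\xi(G(x))-\xi(-G(x))\}\,|\psi_l|\big].
$$

Assumption 1 gives $EU_l\le2C_0E_T[G|\psi_l|]\le Cr\ell^{p/2}$. Also $ES_j^2\le\mu_j^{-s}n^{-t+o(1)}$ by (10), because $\psi_j^2\le\mu_j^{-s}M_s$. By Markov's inequality and Lemma 4, the following hold together with probability tending to one:

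$$
U_j+U_k\le rn^{o(1)},\quad |S_j|\le\mu_j^{-s/2}n^{-t/2+o(1)},\quad |S_k|\ge n^{-\theta/2-o(1)},\quad P_n|w\xi(0)|\le n. \tag{12}
$$

None of these events involves $\lambda$.

Assume (12), and suppose that some $\lambda\ge n^{-a}$ gives $\|\widehat g\|_T\le r$. Lemma 2(a) gives $\|\widehat g\|_K\le R$, so $|\widehat g|<G$ everywhere by (8). At each observation, both $\xi(0)$ and every subgradient of the loss at the fitted value lie between $\xi(-G(x))$ and $\xi(G(x))$. Moreover, $\langle f,\psi_l\rangle_K=\langle f,\psi_l\rangle_T/\mu_l$. Stationarity of (1) in the direction $\psi_l$ therefore implies

$$
\Big|S_l+\frac{2\lambda}{\mu_l}\langle f^*+\widehat g,\psi_l\rangle_T\Big|\le U_l,\qquad l\in\{j,k\}. \tag{13}
$$

Take $l=j$ first. The inner product has absolute value $\mu_j^{1/2}n^{o(1)}$, because $r$ is polynomially smaller than $\mu_j^{1/2}$. Using $t=\theta(1+s)$, we get

$$
\lambda\le n^{o(1)}\mu_j^{1/2}\big(\mu_j^{-s/2}n^{-t/2}+r\big)\le n^{-\theta-\delta(1-s)/4+o(1)} .
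$$

Now take $l=k$ in (13). This gives

$$
|S_k|\le U_k+\frac{2\lambda}{\mu_k}\big(\mu_k^{1/2}+r\big)\le n^{-\theta/2-\delta(1-s)/4+o(1)} .
$$

Since $s<1$, this contradicts (12) for large $n$. ∎

### A.4 Proof of Theorem 3

The following lemma reduces the comparison of two non-commuting matrices to a scalar inequality.

**Lemma 5.** *Let $0<r<1$.*

*(a) If $0\prec A\preceq A'$, then $Q_r(A)\preceq Q_r(A')$.*

*(b) For every $a>0$, $Q_r\big(a+\frac r{1-r}D_0(a)\big)<a$.*

**Proof of Lemma 5.** By Loewner's theorem, a real function on $(0,\infty)$ is operator monotone if it continues analytically to a map of the upper half-plane into itself (Bhatia, 1997, Chapter V). Rewrite (2) as

$$
Q_r(a)=\frac4{h^2}\,\frac{\sinh\omega\,\sinh\{(1-r)\omega\}}{\cosh r\omega}.
$$

For $\operatorname{Im}a>0$, the principal value of $\omega(a)$ lies in the half-strip $\{\alpha+i\gamma:\alpha>0,\ 0<\gamma<\pi/2\}$. So do $r\omega$ and $(1-r)\omega$. On this half-strip,

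$$
\arg\sinh(\alpha+i\gamma)=\arctan\frac{\tan\gamma}{\tanh\alpha}\in(\gamma,\pi/2),\qquad
\arg\cosh(\alpha+i\gamma)=\arctan(\tan\gamma\tanh\alpha)\in(0,\gamma).
$$

Thus $0<2(1-r)\operatorname{Im}\omega<\arg Q_r(a)<\pi$, which proves (a).

For (b), put $a'=a+\frac r{1-r}D_0(a)$ and $\omega=\omega(a')$, which exceeds $\omega(a)$. We have $\sinh r\omega>r\omega$ and $\sinh\{(1-r)\omega\}<(1-r)\sinh\omega$, and the function $\omega\coth\omega$ is increasing. Hence

$$
\frac{a'}{Q_r(a')}=1+\frac{\sinh(r\omega)\cosh\omega}{\sinh\{(1-r)\omega\}}>1+\frac r{1-r}\,\omega\coth\omega\ge\frac{a'}a .
$$

This proves (b). ∎

**Proof of Theorem 3.** By (5) and (6), each exponent is positive, and each equals one exactly when $A_S\preceq A_T$. Otherwise, let $(s,t)$ attain the maximum in (6), and put $r=1-\theta_\phi\in(0,1)$. Feasibility and (3) give $tA_S\preceq A_T+sD_0(A_T)$. Since $t\le1$ and $A_T\preceq D_0(A_T)$,

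$$
A_S\preceq A_T+\Big(\frac{1+s}t-1\Big)D_0(A_T)=A_T+\frac r{1-r}D_0(A_T).
$$

Apply Lemma 5(a), and then apply Lemma 5(b) to each eigenvalue of $A_T$. This yields $Q_r(A_S)\prec A_T$. By continuity $s_*<r$, that is, $\theta_*>\theta_\phi$. ∎

### A.5 Proof of the corollary

Translate so that $m_S=0$. Put $b=A_Tm_T$, $W=A_T-Q_{s_*}(A_S)$, $D=D_{s_*}(A_S)$ and $N=\ker W$. Then $\rho_T(x)$ is proportional to $\exp(b^\top x-x^\top A_Tx/2)$. By Theorem 1, it suffices to evaluate $\int\Psi_n\rho_T$.

For the upper bound, use $s=s_*+\epsilon$ in (4), with $\epsilon=\zeta/(2\sqrt\ell)+1/\ell$. This is allowed because $s_*<1$. We have $Q_s(A_S)\preceq Q_{s_*}(A_S)-\epsilon'D$, where $\epsilon'=\epsilon-C\epsilon^2$. Write $x=u+u'$, with $u\in N$ and $u'$ in the $D$-orthogonal complement of $N$. Then

$$
\Psi_n(x)\rho_T(x)\le Cn^{-\theta_*}\exp\Big\{\epsilon\ell+b^\top u-\frac{\epsilon'}2u^\top Du+b^\top u'-c|u'|^2\Big\}.
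$$

The integral over $u'$ is bounded. The Gaussian integral over $u$ is at most $C\epsilon^{-p/2}\exp\{\zeta^2/(4\epsilon')\}$. Since $\epsilon\ell+\zeta^2/(4\epsilon')=\zeta\sqrt\ell+O(1)$, the upper bound follows.

For the lower bound, suppose first that $N=\{0\}$. Then $s_*=\zeta=0$, and $\Psi_n\ge1/n$ suffices. Otherwise, choose $u\in N$ with $u^\top Du=2$ and $b^\top u=\zeta$. Convexity in $s$ gives

$$
\log\Psi_n(x)\ge-\theta_*\ell+\tfrac12x^\top Q_{s_*}(A_S)x-\big|\ell-\tfrac12x^\top Dx\big| .
$$

On the ball $|x-\sqrt\ell\,u|\le\ell^{-1/2}$, both the last term and $x^\top Wx$ are bounded. Hence $\Psi_n\rho_T\ge cn^{-\theta_*}e^{\zeta\sqrt\ell}$ on that ball, whose volume is of order $\ell^{-p/2}$. ∎
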